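# Cache-Enabled Cooperative MIMO in Rayleigh Fading: Capacity to Within a Constant and Exact Delivery Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station with $M$ antennas and a cache-equipped relay with $N$ antennas serve $K>M$ single-antenna users. In the scheme of Liu and Lau, the gain from cooperation is set by the least cached of the requested files. We ask how well any scheme can do, assuming i.i.d. Rayleigh fading, perfect causal channel knowledge and no delay constraint. For arbitrary cached, uncached and backhaul rates, we find the capacity region to within a constant that depends only on $M,N,K$. In the network of Liu and Lau ($N=M$, $K=2M$, no backhaul), the smallest cached fraction is replaced by the mean of the $M$ smallest. One uncached request among fully cached ones thus multiplies the high-SNR delivery time by $1+1/M$ instead of $2$. We also find the exact worst-case delivery time at high SNR when the cache may mix files arbitrarily. A library of $L\ge K$ files then behaves like one of $L-M$ files if the requests are distinct, and like one of $L-1$ files if they may repeat. For long files watched at distinct positions, plain fractional caching is optimal at high SNR up to $K$ segments per file.

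**Index Terms:** Wireless caching, cooperative MIMO, capacity region, interference alignment, coded placement.

## I. Introduction

Cooperative MIMO (CoMP) increases the number of streams that a wireless network can carry, provided that the transmitters share the payload. Liu and Lau [1] proposed to share it through a cache instead of a backhaul. In their network, an $M$-antenna base station (BS) and an $M$-antenna relay (RS) serve $2M$ users. When the RS holds the current data of every user, the two serve all users jointly. Otherwise the BS alone serves $M$ users. The share of cooperative slots is determined by the smallest cached fraction among the requested files. We call this the *minimum rule*. Under it, one user who watches an uncached video switches off cooperation for everybody.

In this paper, we ask whether the minimum rule is a property of the network or only of the scheme. More generally, we ask what a given cache at the RS is worth, and whether a cache that mixes files is worth more.

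The degrees of freedom of such two-mode protocols were studied in [2], [3]. Information-theoretic work on transmitter caches began with [4]. For single-antenna edge nodes with caches and fronthaul, Sengupta, Tandon and Simeone [5] found the delivery time within a factor of two, and exactly for two nodes and two users. They cache each file separately and leave the performance of inter-file coding open. Goseling, Simeone and Popovski [6] allowed unequal fractions for two nodes and two users, and the minimum of the fractions appears in their answer too. Kakar et al. [7] studied a single-antenna BS with caching relays that also request files. They obtained exact results for equal fractions when there are at most four relays and users in total. These networks differ from ours, and [4]–[6] assume static channels. To our knowledge, no earlier work gives the limits of the network of [1] for unequal fractions or for caches that mix files. There are three obstacles.

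- **Unequal knowledge:** The RS cannot help to cancel data that it lacks, and the BS can null such data at only $M-1$ users in a slot.
- **Unknown channels during placement:** The combinations of files that the RS needs depend on the channel, which is unknown when the cache is filled.
- **Arbitrary caches:** A converse must cover nonlinear functions of the whole library, as well as any relaying strategy.

We overcome the first obstacle by grouping slots in which the BS channels repeat while the RS channels vary. This confines the uncached data to a subspace that the other users can discard, and it yields the capacity region to within a constant (Theorem 1). For the second, we attach a random *planned channel* to each file, code the cache for these channels, and wait until the fading reproduces them. A single entropy inequality handles the third. Together these give the exact delivery time for arbitrary caches (Theorem 2), and the optimal placement for long video files (Theorem 3).

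Several ingredients are borrowed. Matching slots by their channels is ergodic interference alignment [8]. Alignment by repetition over links that vary differently is due to Jafar [9], and a related device appears in the storage codes of Ye and Barg [10]. Sending quantized precoded signals over a backhaul is from [11]. Caching parities of the whole library was used for receiver-side caches in [12]. Our converse extends the argument of [5] with the genie of [13].

*Notations:* Logarithms are to base 2, $[n]=\{1,\dots,n\}$ and $(a)^+=\max(a,0)$. The superscripts $T$ and $\dagger$ denote transpose and conjugate transpose. A set used as a subscript denotes the corresponding collection of variables.

## II. System Model

### A. Network

The BS has $M$ antennas, the RS has $N\ge1$ antennas, and there are $K>M$ single-antenna users. In slot $t$, user $k$ and the RS receive

$$y_k(t)=\mathbf g_k(t)^T\mathbf x_B(t)+\mathbf f_k(t)^T\mathbf x_R(t)+z_k(t),\qquad \mathbf y_0(t)=\mathbf G_0(t)\mathbf x_B(t)+\mathbf z_0(t).$$

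**Assumption 1 (Channel Model).** All channel coefficients and noises are i.i.d. $\mathcal{CN}(0,1)$ across links and slots. Every node knows the present and past channels. The average total transmit power is at most $P$. Codes may span any number $n$ of slots.

The BS knows the library, which consists of independent uniform messages. The RS has a cache $Z$, a function of the library that is fixed before the requests and channels are known. It also receives a backhaul message $J$ of at most $nR_0$ bits before the $n$ slots begin. This message is a function of the library and the requests. The input of the RS may depend on $Z$, $J$, the known channels and its own past outputs. All nodes know the requests. The network of [1] has $N=M$, $K=2M$ and $R_0=0$.

### B. Performance Metrics

Suppose first that each user $k$ wants its own data, made up of a cached message of rate $R_k^c$ and an uncached message of rate $R_k^u$. The cache holds all the cached messages. Write $R_k=R_k^c+R_k^u$. The *capacity region* $\mathcal C(P,R_0)$ is the closure of the set of rates achievable with vanishing error probability.

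To compare placements, we use the normalized delivery time of [5]. Let each file have $F$ bits, and let $\pi=(\pi_1,\dots,\pi_K)$ list the requested files.

**Definition 1 (Delivery Time).** The times $(\tau_\pi)$ are *attainable* with cache size $C$ and backhaul $r$ if the following holds for every $\epsilon>0$ and all large $P$. There are codes with $F\to\infty$ and vanishing error that use a cache of at most $(C+\epsilon)F$ bits, have $R_0\le(r+\epsilon)\log P$, and serve each admissible $\pi$ in at most $(\tau_\pi+\epsilon)F/\log P$ slots.

### C. The Minimum Rule

In [1], the RS stores the fraction $x_l=2q_l/(1+q_l)$ of file $l$, and each user is served in a fraction $(1+\min_kq_{\pi_k})/2$ of the slots. The delivery time of that scheme is therefore

$$\tau_{\rm rule}=2-\min_k x_{\pi_k}.\tag{1}$$

**Example 1 (One Uncached Request).** In the network of [1], let user 1 request an uncached file and let all other requests be fully cached. Then $\tau_{\rm rule}=2$. Better scheduling of per-slot zero forcing helps only partly. A slot that serves user 1 can serve at most $M-1$ others, so any such schedule needs $\tau\ge1+M/(2M-1)>3/2$.

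Instead, take $M+1$ slots in which the BS channels of users $2,\dots,2M$ repeat and all other channels vary. The BS adds the same vector $\boldsymbol\beta\in\mathbb C^M$ to its signal in every slot. Each cached user removes it by taking the $M$ differences of consecutive outputs. The BS and RS can jointly set all these differences to any desired values. User 1 sees $M$ independent combinations of $\boldsymbol\beta$, which the BS can also set freely. Every user thus gets $M$ symbols in $M+1$ slots, so $\tau=1+1/M$. Section IV proves these rank claims in general.

## III. Capacity Region

For $\ell\ge0$, let $\mathcal R(\ell,R_0)$ be the set of nonnegative rates that satisfy

$$R_k\le\ell\ \ \text{for all }k,\qquad \sum_kR_k\le(M+N)\ell,\tag{2}$$

$$\sum_kR_k-\sum_{k\notin\mathcal A}R_k^c\le M\ell+R_0\quad\text{for all }\mathcal A\subset[K]\text{ with }|\mathcal A|=M.\tag{3}$$

**Theorem 1 (Approximate Capacity Region).** Under Assumption 1, there is a constant $c$, depending only on $M,N,K$, such that for all $R_0\ge0$ and $P\ge2^c$,

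$$\mathcal R(\log P-c,\,R_0)\subseteq\mathcal C(P,R_0)\subseteq\mathcal R(\log(1+P)+c,\,R_0).$$

The outer bound holds for every $P\ge0$. It also holds if the RS stores, for each $k$, an arbitrary function of user $k$'s data with entropy at most $nR_k^c$.

The proof is in Appendix D.

By (3), the cache contributes exactly the sum of the $K-M$ smallest cached rates, and this sum is interchangeable with backhaul rate. For equal rates and cached fractions $x_1,\dots,x_K$, let $\sigma$ be the sum of the $K-M$ smallest fractions. Theorem 1 gives the optimal delivery time

$$\tau(x_1,\dots,x_K)=\max\left\{1,\ \frac K{M+N},\ \frac{K-\sigma}{M+r}\right\}.\tag{4}$$

Solving (2) and (3) for $\ell$ gives the following corollary.

**Corollary 1 (Minimum Power).** Let $N=M$ and $K=2M$. Let every user want its own data at rate $R$, and let $\bar x$ be the mean of the $M$ smallest cached fractions. The least sufficient power $P^*$ satisfies

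$$\log(1+P^*)=\max\{R,\ (2-\bar x)R-R_0/M\}+O(1),$$

where the error is bounded by a constant that depends only on $M$.

The scheme of [1] needs $\log P=(2-\min_kx_k)R+O(1)$ at large $R$; compare [1, Theorem 3]. Its exponent is therefore optimal exactly when the $M$ smallest fractions are equal. Otherwise it spends more power than necessary by a factor exponential in $R$.

All our converses follow from one lemma.

**Lemma 1 (Bounds for an Arbitrary Cache).** There is a constant $c=c(M,N,K)$ with the following property. Put $\ell=\log(1+P)+c$, and let $V_k$ be the data requested by user $k$, where requests may coincide. Every sequence of codes with vanishing error satisfies, up to terms $o(n)$,

$$H(V_k)\le n\ell,\qquad H(V_{[K]})\le n(M+N)\ell,\tag{5}$$

$$\sum_{k\in\mathcal A}H(V_k)+H(V_{\mathcal A^c}\mid V_{\mathcal A},Z)\le n(M\ell+R_0)\quad\text{whenever }|\mathcal A|=M.\tag{6}$$

The proof is in Appendix A.

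## IV. Transmission Scheme

### A. Coding over Planned Channels

We design the signals for channels drawn in advance, and transmit them when the fading comes close to those channels.

**Definition 2 (Block Scheme).** A block scheme of length $T$ has a vector $\omega$ of i.i.d. $\mathcal{CN}(0,1)$ variables and finitely many *streams*, each with one symbol per block. It has the following properties.

1. There are $T$ *planned* matrices of channels to the users. The entries of each are distinct coordinates of $\omega$. Different slots may share coordinates, and the assignment may depend on the request.
2. The BS input is linear in the stream symbols. The RS input is linear in the symbols of streams whose messages it holds and in a list of *described symbols*, which are linear forms in the stream symbols.
3. On the planned channels without noise, each user obtains each of its stream symbols as a linear form in its outputs.

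All coefficients are rational functions of $\omega$.

**Lemma 2 (From Block Schemes to Codes).** For each block scheme there is a constant $c$ such that, for every $P\ge2^c$, there are codes with vanishing error and the following rates per $T$ slots. Each stream carries $\log P-c$ bits, and each described symbol is conveyed to the RS with at most $\log P+c$ bits. These bits do not depend on the actual channels. If the described symbol does not depend on the request, they can be cached.

The proof is in Appendix B.

### B. The Block Construction

**Lemma 3 (Block Construction).** Let $u,v,a_k,b_k$ be nonnegative integers and let $T=u+v\ge1$. Suppose that at most $M$ of the $b_k$ are positive and that

$$a_1=\dots=a_M=u,\quad a_k\le u,\quad\sum_{k>M}a_k\le NT,\quad a_k+b_k\le T,\quad\sum_kb_k\le Mv.\tag{7}$$

Then there is a block scheme of length $T$ that delivers to each user $k$ any prescribed symbols $s_{k,0},\dots,s_{k,a_k-1}$ and $b_k$ further symbols. The RS input depends only on the $s_{k,i}$.

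If also $b_k\le v$ for all $k$, the planned BS channel of user $k$ is a vector $\boldsymbol\gamma_k$ that is constant over the block. In this case, for any vectors $\boldsymbol\alpha_0,\dots,\boldsymbol\alpha_{u-1}\in\mathbb C^M$ computed by the BS, the RS needs only

$$s'_{k,i}=s_{k,i}-\boldsymbol\gamma_k^T\boldsymbol\alpha_i.\tag{8}$$

The proof is in Appendix C.

## V. Optimal Cache Placement

### A. Caches That Mix Files

The freedom in (8) means that the RS needs its symbols only modulo what the BS can produce alone. A cache that mixes files can exploit this.

**Theorem 2 (Exact Storage, Backhaul and Delivery Time Tradeoff).** Under Assumption 1, consider $L\ge K$ files of equal size, cache size $C\ge0$ and backhaul $r\ge0$. The least attainable worst-case delivery time is

$$\tau^*=\max\left\{1,\ \frac K{M+N},\ \frac1{M+r}\left(K-\frac{(K-M)\,C}{L-m}\right)\right\},\tag{9}$$

where

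- $m=0$ if the cache stores a separate function of each file, whether or not requests may repeat;
- $m=1$ if the cache is arbitrary and requests may repeat;
- $m=M$ if the cache is arbitrary and requests are distinct.

The proof is in Appendix E.

**Example 2 (Cache Needed for Full Cooperation).** In the network of [1] with $L=2M$ files, $\tau^*=1$ requires a cache of $2M$, $2M-1$ and $M$ files in the three cases. For distinct requests, mixing halves the cache. For $M\ge2$, repeated requests are strictly harder for a mixing cache, although they never hurt when files are cached separately.

### B. Long Video Files

Viewers of the same video are usually at different positions. Let file $l\in[L]$ consist of $S_l>K$ segments of $F$ bits, and measure $C$ in segments. Under the request profile $\pi\in[L]^K$, user $k$ wants one segment of file $\pi_k$. The $K$ segments are distinct and otherwise arbitrary, and $\tau_\pi$ must cover every such choice.

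**Theorem 3 (Near-Optimality of Fractional Caching).** Under Assumption 1, storing the first fraction $x_l$ of every segment of file $l$ attains $\tau_\pi=\tau(x_{\pi_1},\dots,x_{\pi_K})$ for all $\pi$. Conversely, if an arbitrary cache of size $C$ attains $(\tau_\pi)$, there is a single $\mathbf x\in[0,1]^L$ such that

$$\sum_l(S_l-K)x_l\le C\qquad\text{and}\qquad\tau(x_{\pi_1},\dots,x_{\pi_K})\le\tau_\pi\ \text{ for all }\pi.$$

Thus, with at most $K$ extra segments per file, uncoded fractional caching matches any cache on all profiles at once. The function (4) is convex, so minimizing the expected delivery time over fractional caches is a convex problem for every distribution of $\pi$. For independent requests it has a closed-form solution.

**Corollary 2 (Independent Requests).** Let $N=M$, $K=2M$ and $r=0$. Let the $\pi_k$ be i.i.d. with probabilities $p_1\ge\dots\ge p_L$. Let every file have $S$ segments, and let the cache hold $C'S$ segments, where $0\le C'\le L$. As $S\to\infty$, the least expected delivery time over all caches tends to the value at $C'$ of the lower convex envelope of the points

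$$\left(j,\ 1+\tfrac1M\,\mathrm E\min(M,X_j)\right),\qquad X_j\sim\mathrm{Bin}\Big(2M,\sum_{l>j}p_l\Big),\quad 0\le j\le L.$$

Under the minimum rule (1), the best placement gives the envelope of the points $\big(j,\ 2-(p_1+\dots+p_j)^{2M}\big)$.

Theorem 3 and Corollary 2 are proved in Appendix F.

## VI. Implementation Considerations

The transmit signals are computed before the channels occur. The current channel only selects which precomputed signal is sent, so neither the cache nor the backhaul needs channel knowledge. The RS never has to listen to the BS. Without backhaul, the results also apply to several relays with identical caches, with $N$ their total number of antennas.

The price is delay, since the codes wait for matching channels. We have not optimized the constant $c$, and we claim no gain at moderate SNR or with the finite playback buffers of [1].

## VII. Numerical Results

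The table evaluates Corollary 2 for the popularity vector $(0.6,0.3,0.08,0.01,0.005,0.005)$ used in [1]. The entries are expected delivery times computed from the formulas.

| Cache size $C'$ | Minimum rule, $M=2$ | Optimum, $M=2$ | Minimum rule, $M\to\infty$ | Optimum, $M\to\infty$ |
|---|---|---|---|---|
| 1 | 1.672 | 1.599 | 1.833 | 1.600 |
| 2 | 1.344 | 1.198 | 1.667 | 1.200 |
| 3 | 1.078 | 1.040 | 1.500 | 1.040 |

As $M$ grows, every file is requested by someone. The minimum rule then tends to $2-C'/L$ and gains nothing from skewed popularity, whereas the optimum keeps that gain.

## VIII. Conclusion

Under i.i.d. Rayleigh fading with no delay constraint, the minimum rule is not fundamental. Up to a constant, the value of the cache is the sum of the $K-M$ smallest cached rates. In the worst-case delivery time, mixing files shrinks the effective library by exactly $M$ files for distinct requests and by exactly one file in general. Static channels, delay constraints and relays with different caches remain open.

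## Appendix

### A. Proof of Lemma 1

We use the following fact here and in Appendix B. If $q$ is a nonzero polynomial and $\omega$ has i.i.d. $\mathcal{CN}(0,1)$ entries, then

$$\mathrm E\,\big|\log|q(\omega)|\big|<\infty.\tag{10}$$

The positive part is clearly integrable. For the negative part, factor $q$ in one variable, use $\mathrm E\log|\omega_1-a|\ge\mathrm E\log|\omega_1|>-\infty$ for every $a\in\mathbb C$, and apply induction to the leading coefficient.

Fix the request. Let $W$ be the library and $\mathbf H$ the sequence of all channels. Symbols without a time index denote whole sequences, and $c'$ denotes a constant depending only on $M,N,K$. Gaussian variables maximize entropy, and the input has $M+N$ dimensions. With $1+ab\le(1+a)(1+b)$ and Jensen's inequality, this gives

$$h(y_k\mid\mathbf H)\le n(\log(1+P)+c'),\qquad h(y_{[K]}\mid\mathbf H)\le n((M+N)\log(1+P)+c').$$

Given $W$, $\mathbf H$ and $\mathbf z_0$, the inputs are determined, and the remaining entropy of the outputs is that of the noise. Fano's inequality now yields (5). It also yields

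$$h(y_k\mid V_k,\mathbf H)\le n(\log(1+P)+c')-H(V_k)+o(n).\tag{11}$$

In each slot, write the outputs of the users in $\mathcal A$ as $\mathbf y_{\mathcal A}=\mathbf G_{\mathcal A}\mathbf x_B+\mathbf F_{\mathcal A}\mathbf x_R+\mathbf z_{\mathcal A}$. Stack the outputs of the other users and of the RS as $\bar{\mathbf y}=\bar{\mathbf G}\mathbf x_B+\bar{\mathbf F}\mathbf x_R+\bar{\mathbf z}$. Put $\boldsymbol\Theta=\bar{\mathbf G}\mathbf G_{\mathcal A}^{-1}$ and $\boldsymbol\nu=\bar{\mathbf z}-\boldsymbol\Theta\mathbf z_{\mathcal A}$. Then

$$\bar{\mathbf y}=\boldsymbol\Theta(\mathbf y_{\mathcal A}-\mathbf F_{\mathcal A}\mathbf x_R)+\bar{\mathbf F}\mathbf x_R+\boldsymbol\nu.$$

The RS input is determined by $Z$, $J$, $\mathbf H$ and the past of $\bar{\mathbf y}$. By induction on $t$, the tuple $(\mathbf y_{\mathcal A},\boldsymbol\nu,Z,J,\mathbf H)$ therefore determines all outputs. Since $(\boldsymbol\nu,\mathbf H)$ is independent of $W$, Fano's inequality gives

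$$\begin{aligned}H(V_{\mathcal A^c}\mid V_{\mathcal A},Z)&\le nR_0+I(V_{\mathcal A^c};\mathbf y_{\mathcal A}\mid V_{\mathcal A},Z,J,\boldsymbol\nu,\mathbf H)+o(n)\\&\le nR_0+\sum_{k\in\mathcal A}h(y_k\mid V_k,\mathbf H)-h(\mathbf y_{\mathcal A}\mid W,\boldsymbol\nu,\mathbf H)+o(n).\end{aligned}$$

Given $W$, $\boldsymbol\nu$ and $\mathbf H$, the past of $\mathbf y_{\mathcal A}$ is equivalent to the past of $\mathbf z_{\mathcal A}$ and determines the present inputs. Hence

$$h(\mathbf y_{\mathcal A}\mid W,\boldsymbol\nu,\mathbf H)=\sum_th(\mathbf z_{\mathcal A}(t)\mid\boldsymbol\nu(t),\mathbf H)=n\left(M\log\pi e-\mathrm E\log\det(\mathbf I+\boldsymbol\Theta^\dagger\boldsymbol\Theta)\right).$$

The expectation is finite by (10). Substituting (11) proves (6). ∎

### B. Proof of Lemma 2

Let $\kappa(\omega)$ be $1+\|\omega\|$ plus the sum of the absolute values of all coefficients of the scheme, over all requests. By (10), $\mathrm E\log\kappa<\infty$.

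*Signals.* Fix $\epsilon>0$ and use $n'=\lfloor(1-\epsilon)n/T\rfloor$ blocks. Draw an independent $\omega$ for each block as part of the code. Give each stream an independent random codebook of length $n'$, with i.i.d. symbols uniform on the unit disk.

A described symbol has modulus at most $\kappa$. Round its real and imaginary parts to multiples of $P^{-1/2}$. This takes at most $\log P+2\log\kappa+5$ bits. By the law of large numbers, the average cost is at most $\log P+c$ with probability tending to one.

The RS uses the rounded values. The input of a block then has norm at most $2\kappa^2$. We multiply it by $\sqrt P/(2\kappa^2)$, which meets the power constraint.

*Matching.* Partition the space of channel matrices into finitely many cells of positive probability. Choose the cells so that two matrices drawn independently from the same random cell have mean squared distance at most $1/P$. Small cubes inside a large cube, together with one exterior cell, suffice.

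Send the $i$-th planned slot of each cell at the $i$-th time that the actual channel falls in that cell. This rule is causal, and every node can apply it. Each planned matrix has the law of the actual channel. Hence, with probability tending to one, all planned slots are sent by time $n$.

For the analysis, let the fading continue beyond time $n$, which changes the error probability by a vanishing amount. Given the planned channels, the matched channels are then independent, each with the channel law conditioned on its cell. The blocks are therefore i.i.d. The difference $\boldsymbol\Delta$ between the actual and planned channels of a block has $\mathrm E\|\boldsymbol\Delta\|^2\le T/P$.

*Rates.* A user undoes the scaling and applies its linear form to estimate a stream symbol $\xi$. The error comes from the rounding, from $\boldsymbol\Delta$ and from its noise $\mathbf z\in\mathbb C^T$, and it satisfies

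$$|\hat\xi-\xi|\le2\kappa^3\left(P^{-1/2}+\|\boldsymbol\Delta\|+P^{-1/2}\|\mathbf z\|\right).$$

Given $\omega$, the mean squared error is thus at most $12\kappa^6P^{-1}\big(1+T+P\,\mathrm E[\|\boldsymbol\Delta\|^2\mid\omega]\big)$. Since $h(\xi)=\log\pi$, the Gaussian entropy bound and Jensen's inequality give

$$I(\xi;\hat\xi,\omega)\ge h(\xi)-h(\xi-\hat\xi\mid\omega)\ge\log P-6\,\mathrm E\log\kappa-\log\big(12e(1+2T)\big).$$

The triples $(\xi,\hat\xi,\omega)$ are i.i.d. over blocks, so joint typicality decoding succeeds at every smaller rate. There are finitely many requests, so one realization of the codebooks and the $\omega$'s works for all of them. Finally, take $\epsilon=1/(1+\log P)$ and enlarge $c$ to absorb the factor $1-\epsilon$. ∎

### C. Proof of Lemma 3

*A schedule.* Form a bipartite multigraph with the users on one side and the $M+N$ antennas on the other.

- Join each user $k>M$ to RS antennas by $a_k$ edges, so that every RS antenna has degree at most $T$.
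- Give each user with $b_k>0$ its own *home* antenna at the BS, and join them by $\min(b_k,v)$ edges.
- Join each user to BS antennas by $(b_k-v)^+$ *extra* edges, so that every BS antenna has degree at most $v$.

This is possible by (7), and all degrees are at most $T$. König's theorem [14] states that a bipartite multigraph of maximum degree at most $T$ has a proper edge colouring with $T$ colours. We regard the colours as slots.

Let $E_k$ be the set of colours of the extra edges of user $k$. By (7), $a_k+|E_k|\le u$. In particular, $E_k$ is empty for $k\le M$.

*Planned channels.* Set $\mathbf g_k(t)=\boldsymbol\gamma_k$ for $t\notin E_k$. The $\boldsymbol\gamma_k$, the $\mathbf g_k(t)$ with $t\in E_k$, and all $\mathbf f_k(t)$ are independent standard Gaussian vectors.

*Receivers.* Let $\mathbf U=(t^i)_{0\le i<u,\,t\in[T]}$, and let the $v$ columns of $\mathbf V$ be a basis of its kernel. Any $u$ columns of $\mathbf U$ are independent. A kernel vector that vanishes in $v$ positions is therefore zero, so any $v$ rows of $\mathbf V$ are independent. Define

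$$\mathbf A_k=\Big(t^i\prod_{t'\in E_k}(t-t')\Big)_{0\le i<a_k,\ t\in[T]}.$$

The rows of $\mathbf A_k$ are polynomials of degree less than $u$, so $\mathbf A_k\mathbf V=\mathbf 0$. Its columns in $E_k$ vanish, and any $a_k$ of its other columns are independent. Let $\mathbf B_k$ select the $b_k$ slots that colour the BS edges of user $k$. From its output vector $\mathbf y_k\in\mathbb C^T$, user $k$ computes $\mathbf A_k\mathbf y_k$ and $\mathbf B_k\mathbf y_k$.

Call an input *private* if $\mathbf x_R=\mathbf 0$ and $\mathbf x_B(t)=\sum_jV_{tj}\boldsymbol\beta_j$ for some $\boldsymbol\beta_1,\dots,\boldsymbol\beta_v\in\mathbb C^M$. Such an input contributes nothing to any $\mathbf A_k\mathbf y_k$, because $\mathbf A_k$ uses only slots with $\mathbf g_k(t)=\boldsymbol\gamma_k$ and $\mathbf A_k\mathbf V=\mathbf 0$.

We claim that the following two linear maps are almost surely onto. In each case it suffices to find one value of the channel variables for which the map is onto. Some maximal minor is then a nonzero polynomial, and it provides a right inverse with rational entries.

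1. *The map from all inputs to $(\mathbf A_k\mathbf y_k)_k$.* Let each user $k\le M$ hear only BS antenna $k$, with gain one. It sees $\mathbf U$ applied to the inputs of that antenna. Let each user $k>M$ hear, in slot $t$, only the RS antenna joined to it by an edge of colour $t$, if there is one. These $a_k$ slots lie outside $E_k$. The user thus sees an invertible matrix applied to $a_k$ inputs that nobody else hears. The map is onto.

2. *The map from private inputs to $(\mathbf B_k\mathbf y_k)_k$.* Let $\boldsymbol\gamma_k$ be the unit vector of the home antenna of user $k$. For $t\in E_k$, let $\mathbf g_k(t)$ be the unit vector of the antenna on its extra edge of colour $t$. Each BS edge of colour $t$ then observes row $t$ of $\mathbf V$ applied to the $v$ free coefficients of its antenna. Each antenna has at most $v$ edges, all of different colours. The map is onto.

*Precoding.* First, the BS and RS apply a right inverse of map 1 to the symbols $s_{k,i}$. The BS knows what this signal contributes to each $\mathbf B_k\mathbf y_k$. Using map 2, it then adds a private input that brings each $\mathbf B_k\mathbf y_k$ to its prescribed value. This leaves every $\mathbf A_k\mathbf y_k$ unchanged.

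If all $b_k\le v$, every $E_k$ is empty and $\mathbf A_k$ consists of the first $a_k$ rows of $\mathbf U$. Apply the first step to the $s'_{k,i}$ instead. Before the second step, the BS adds $\mathbf x_B(t)=\sum_iU^-_{ti}\boldsymbol\alpha_i$, where $\mathbf U\mathbf U^-=\mathbf I$. This adds $\boldsymbol\gamma_k^T\boldsymbol\alpha_i$ to entry $i$ of $\mathbf A_k\mathbf y_k$ and so restores $s_{k,i}$. ∎

### D. Proof of Theorem 1

The outer bound follows from Lemma 1, because $H(V_{\mathcal A^c}\mid V_{\mathcal A},Z)\ge n\sum_{k\notin\mathcal A}R_k^u$ for both kinds of cache in the statement.

For the inner bound, consider the rational polytope $\mathcal P$ of triples $(\mathbf a,\mathbf b,r)$ with $(\mathbf a,\mathbf b)\in\mathcal R(1,r)$ and $0\le r\le N$. Here $a_k$ and $b_k$ are the cached and uncached coordinates. We realize each vertex by time sharing among finitely many block schemes, counting streams and described symbols per slot. A cached stream may always be treated as uncached.

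Put $d_k=a_k+b_k$ and $D=\sum_kd_k-M$. We choose rational numbers $u$ and $a'_k\le d_k$, where $a'_k$ is the number of cooperative streams of user $k$. If $D\le0$, take $u=0$ and $\mathbf a'=\mathbf 0$. Otherwise order the users so that $a_1\ge\dots\ge a_K$, and put

$$u_0=a_M,\qquad D_0=\sum_{k>M}a_k,\qquad D_1=\sum_{k>M}\min(d_k,u_0).$$

By (2) and (3), $D\le\min(N,D_0+r)$.

*Case 1: $D\le D_1$.* Take $u=u_0$ and $a'_k=u$ for $k\le M$. For $k>M$, choose values $a'_k$ with sum $D$. Take them in $[0,a_k]$ if $D\le D_0$, and in $[a_k,\min(d_k,u_0)]$ otherwise. The RS lacks $(D-D_0)^+\le r$ streams, whose messages are sent over the backhaul.

*Case 2: $D>D_1$.* Send the messages of $D_1-D_0$ streams over the backhaul, so that the RS holds $\min(d_k,u_0)$ streams of every user. Reorder the users so that $d_1\ge\dots\ge d_K$. The formula for $D_1$ remains valid, since the first $M$ users have $d_k\ge u_0$ in both orders.

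As $d_k\le1$, we have $\sum_{k>M}d_k\ge D$. Hence there is a rational $u\in(u_0,d_M]$ with $\sum_{k>M}\min(d_k,u)=D$. Take $a'_k=\min(d_k,u)$.

In a block of length $T$, we use (8) as follows. For $i<Tu_0$, set $\boldsymbol\alpha_i=\mathbf 0$, since the RS holds these streams. For $i\ge Tu_0$, solve $\boldsymbol\gamma_k^T\boldsymbol\alpha_i=s_{k,i}$ for $k\le M$. Then $s'_{k,i}=0$ for $k\le M$, and the other $s'_{k,i}$ are described over the backhaul. There are $D-D_1$ of them per slot, so the total backhaul load is $D-D_0\le r$.

*The remaining streams.* In all cases, $b'_k=d_k-a'_k$ satisfies $\sum_kb'_k\le M(1-u)$. In Case 2 we also have $b'_k\le1-u$. Write $\mathbf b'$ as a rational convex combination of the vertices of

$$\Big\{\mathbf b'':\ 0\le b''_k\le\max(b'_k,1-u),\ \ \sum_kb''_k\le M(1-u)\Big\}.$$

At a vertex, all coordinates but at most one are zero or at their upper limits, and these limits are at least $1-u$. So at most $M$ coordinates are positive. Moreover $a'_k+b''_k\le1$, and in Case 2 $b''_k\le1-u$. After multiplication by a common denominator $T$, Lemma 3 applies to each vertex, including its last statement in Case 2.

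*The constant.* Only finitely many block schemes have been used. Let $c_1>0$ be the largest of their constants in Lemma 2, and put $\ell_\pm=\log P\pm c_1$. Time sharing among the vertices of $\mathcal P$ achieves $\mathcal R(\ell_-,r\ell_-)$ with backhaul rate $r\ell_+$, for every $r\in[0,N]$.

Take $r=\min(N,R_0/\ell_+)$. If $r=N$, constraint (3) of this region is implied by (2). Otherwise $r\ell_-\ge R_0-2c_1N$. In either case the region contains $\mathcal R(\log P-c,R_0)$ for $c\ge c_1(1+2N/M)$. ∎

### E. Proof of Theorem 2

*Converse.* Let $W_l$ denote file $l$. Applying (5) to distinct requests gives the first two terms of (9). Inequality (6) gives

$$H(V_{\mathcal A^c}\mid V_{\mathcal A},Z)\le\big((M+r)\tau-M+\delta\big)F,\tag{12}$$

where $\delta\to0$ in the limits of Definition 1.

For $m=0$, let the users outside $\mathcal A$ request the $K-M$ least cached files, and let those in $\mathcal A$ request $M$ other files. The left side of (12) is at least $(K-M)(1-(C+\epsilon)/L)F$.

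For $m\in\{1,M\}$, let the users in $\mathcal A$ request files $1,\dots,m$. When $m=1$, they all request file 1. Let the other users request a cyclic window $\mathcal B$ of $K-M$ consecutive files in $\{m+1,\dots,L\}$. There are $L-m$ windows, and each of these files lies in $K-M$ of them. Shearer's inequality [15] states that if every index lies in $q$ sets of a family, the entropies of those sets sum to at least $q$ times the joint entropy. Therefore

$$\sum_{\mathcal B}H(W_{\mathcal B}\mid W_{[m]},Z)\ge(K-M)\,H(W_{m+1},\dots,W_L\mid W_{[m]},Z)\ge(K-M)(L-m-C-\epsilon)F.$$

So for each $m$, some admissible request makes the left side of (12) at least $(K-M)\big(1-\frac{C+\epsilon}{L-m}\big)F$. This gives the third term of (9).

*Achievability.* By continuity we may assume that $C$ and $r$ are rational. Put

$$d=\frac1{\tau^*},\qquad u=\frac{Kd-M}{K-M},\qquad u_0=\min\Big(u,\frac{Cd}{L-m}\Big).$$

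From (9) we obtain $M/K\le d\le1$, so $0\le u\le d$. We also obtain $(K-M)u\le N$ and $(K-M)(u-u_0)\le r$.

Use Lemma 3, scaled by a common denominator $T$, with $a_k=Tu$ for all users. Take $b_k=T(1-u)$ on a cyclic window of $M$ users and $b_k=0$ elsewhere, and share time equally among the $K$ windows. Each user receives $u+M(1-u)/K=d$ streams per slot.

For $i\ge Tu_0$, use the backhaul as in Case 2 of Appendix D. This costs $(K-M)(u-u_0)\le r$ described symbols per slot. For $i<Tu_0$, give each file $l$ a stream $\xi_{l,i}$ whose codebook is fixed at placement, and proceed as follows. All other streams have a separate codebook for each user.

- **Case $m=0$.** Cache the messages of these streams. Take $s_{k,i}=\xi_{\pi_k,i}$ and $\boldsymbol\alpha_i=\mathbf 0$.

- **Case $m=1$.** Cache the $L-1$ described symbols $\xi_{l,i}-\xi_{1,i}$ with $l>1$. Take $s_{k,i}=\gamma_{k,1}\xi_{\pi_k,i}$ and $\boldsymbol\alpha_i=(\xi_{1,i},0,\dots,0)^T$, where $\gamma_{k,1}$ is the first entry of $\boldsymbol\gamma_k$. Then $s'_{k,i}=\gamma_{k,1}(\xi_{\pi_k,i}-\xi_{1,i})$ is computable from the cache for every request. User $k$ divides by $\gamma_{k,1}$.

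- **Case $m=M$.** Include in $\omega$ a Gaussian vector $\boldsymbol\theta_l\in\mathbb C^M$ for each file. Define $\boldsymbol\alpha_i$ by $\boldsymbol\theta_l^T\boldsymbol\alpha_i=\xi_{l,i}$ for $l\le M$. Cache the $L-M$ described symbols $\xi_{l,i}-\boldsymbol\theta_l^T\boldsymbol\alpha_i$ with $l>M$. At delivery, set $\boldsymbol\gamma_k=\boldsymbol\theta_{\pi_k}$ and $s_{k,i}=\xi_{\pi_k,i}$. The requests are distinct, so these are valid planned channels. Each $s'_{k,i}$ is either zero or a cached symbol.

In each case the cache is independent of the request and holds $(L-m)u_0\le Cd$ streams or described symbols per slot. By Lemma 2, per slot, a file has $d(\log P-c)$ bits, the cache has at most $Cd(\log P+c)$ bits, and the backhaul carries at most $r(\log P+c)$ bits. Letting $P\to\infty$ proves the claim. ∎

### F. Proofs of Theorem 3 and Corollary 2

The first claim of Theorem 3 is Theorem 1 applied to the $K$ requested segments.

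For the converse, fix a code and order the segments of each file uniformly at random, independently across files. Let $W_{l,j}$ be the $j$-th segment of file $l$ in this order, and let $\Lambda$ consist of the first $K$ segments of every file. Entropies are computed for a fixed order, and $\mathrm E$ averages over orders. Define $x_l\in[0,1]$ by

$$(1-x_l)F=\mathrm E\,H(W_{l,K+1}\mid\Lambda,Z).$$

By subadditivity and symmetry,

$$\Big(\sum_lS_l-C-\epsilon\Big)F\le H(W\mid Z)\le KLF+\sum_l(S_l-K)(1-x_l)F.$$

Hence $\sum_l(S_l-K)x_l\le C+\epsilon$.

Given $\pi$, let user $k$ request $V_k=W_{\pi_k,k}$. These segments are distinct and belong to $\Lambda$. The chain rule and further conditioning give

$$H(V_{\mathcal A^c}\mid V_{\mathcal A},Z)\ge\sum_{k\notin\mathcal A}H\big(W_{\pi_k,k}\mid\Lambda\setminus\{W_{\pi_k,k}\},\,W_{\pi_k,K+1},\,Z\big).$$

Exchanging positions $k$ and $K+1$ in file $\pi_k$ shows that the $k$-th term has mean $(1-x_{\pi_k})F$. Averaging (6) over the order therefore gives

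$$K-\sum_{k\notin\mathcal A}x_{\pi_k}\le(M+r)\tau_\pi+\delta$$

for every $\mathcal A$ and $\pi$, with $\delta$ as in (12). The other two terms of (4) follow from (5). Any limit point of $\mathbf x$, in the limits of Definition 1, has the required properties. ∎

For Corollary 2, Theorem 3 reduces the problem to fractional caches, with a budget for $\sum_lx_l$ between $C'$ and $C'S/(S-K)$. Let $\Gamma_\theta=\{l:x_l>\theta\}$. Then

$$\tau(x_{\pi_1},\dots,x_{\pi_K})=1+\frac1M\int_0^1\min\big(M,\#\{k:\pi_k\notin\Gamma_\theta\}\big)\,d\theta,\qquad\sum_lx_l=\int_0^1|\Gamma_\theta|\,d\theta.$$

Among sets of size $j$, the $j$ most popular files minimize the expected integrand, and its value is then $\mathrm E\min(M,X_j)$. Jensen's inequality shows that the envelope is a lower bound. A convex combination of the indicator vectors of two such nested sets attains it. The envelope is continuous and nonincreasing, so the limit $S\to\infty$ follows.

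The same argument applies to (1), since $\min_kx_{\pi_k}$ is the measure of the set of $\theta\in[0,1]$ for which $\Gamma_\theta$ contains every $\pi_k$. ∎
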